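# The critical mixing exponent for efficient wavelet estimation of a piecewise smooth regression function from censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $m(x)=E(Y\wedge\tau\mid X=x)$ from a stationary right-censored sample with strong mixing coefficients $\alpha(l)=O(l^{-\lambda})$. The function $m$ has $r$ square integrable derivatives between a bounded number of unknown break points. We assume a design density bounded above and below, a density bound for pairs of observations, and conditionally independent censoring with sufficient follow-up and mild regularity in the covariate. We construct a nonlinear wavelet estimator that uses neither $r$ nor $\lambda$. If $\lambda>\max\{1,4r/(2r+3)\}$, its mean integrated squared error attains the local Pinsker bound for independent data, constant included. For $r\ge2$ and nondegenerate noise, this condition is also necessary for the bound to be attained on all Sobolev balls. When $1<\lambda\le4r/(2r+3)$, the minimax risk is then $n^{-3\lambda/(2\lambda+2)+o(1)}$, and the same estimator has risk of this order.

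**Résumé.** Sous des conditions sur le plan d'expérience, la censure et les lois des couples d'observations, un estimateur adaptatif par ondelettes atteint la borne locale de Pinsker pour une régression de régularité $r$ par morceaux dès que l'exposant de mélange dépasse $\max\{1,4r/(2r+3)\}$. Ce seuil est optimal pour $r\ge2$ et un bruit non dégénéré.

**Key words:** Adaptive estimation; Censored data; Nonlinear wavelet estimator; Pinsker constant; Strong mixing.

**AMS Mathematics Subject Classification:** 62G08; 62G20; 62N02.

## 1. Introduction

A curve that is smooth except at a few points has few large wavelet coefficients at fine scales. Hall and Patil (1995, 1996) used this fact to show that isolated jumps leave the leading term of the mean integrated squared error (MISE) of a thresholding estimator unchanged. Truong and Patil (2001) treated time series, and Li *et al.* (2008) treated independent censored responses.

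Yahia and Benatia (2012) combined censoring and dependence. For a ratio $\hat m$ of two thresholding estimators, tuned with the smoothness $r\ge2$, they obtained
$$\int(\hat m-m)^2=O_p\big(n^{-2r/(2r+1)}\big),$$
also when $m$ has jumps. They require a design density with $r$ derivatives, censoring independent of the covariate, and a mixing exponent $\lambda\ge4r+3$. Other rates of convergence are due to Brunel and Comte (2006) for independent censored data, to El Ghouch and Van Keilegom (2008) for dependent censored data, and to Chesneau (2013), Asin and Johannes (2016) and Deb and Mukherjee (2024) for complete mixing data.

The theory of exact constants begins with Pinsker (1980). The results closest to ours are those of Efromovich (1996), on independent observations from general regression models with censored examples, and of Oudshoorn (1998), who showed that jumps do not change Pinsker's constant in Gaussian white noise. See also Efromovich (2024, 2026) for efficient curve estimation under censoring.

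We ask how much dependence the exact constant can withstand when the curve has jumps. Under the assumptions of Section 3 and for $r\ge2$, the critical exponent is $4r/(2r+3)$, which is always less than 2. Above it, one adaptive estimator attains the constant for independent data. Below it, no estimator attains even the rate. The form of the constant is what the work just cited leads one to expect. Our contribution is its attainment under dependence and the determination of the threshold.

Let $Y\ge0$ be a lifetime, $C\ge0$ a censoring time, and $X\in[0,1]$ a covariate with density $\ell$. Put $T=Y\wedge C$ and $\delta=I(Y<C)$. We observe $n$ terms of a strictly stationary sequence $O_l=(X_l,T_l,\delta_l)$, each distributed as $(X,T,\delta)$. For a fixed $\tau<\infty$ the target is $m(x)=E(Y\wedge\tau\mid X=x)$. This is the ordinary regression function when $Y\le\tau$, as in Yahia and Benatia (2012).

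**Definition 1.** *The strong mixing coefficient $\alpha(l)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $t\ge1$, $E\in\sigma(O_1,\dots,O_t)$ and $E'\in\sigma(O_{t+l},O_{t+l+1},\dots)$.*

Section 2 defines the estimator, Section 3 states the results, and Section 4 proves them. The inequalities for mixing sequences are in the Appendix.

## 2. Notations and definition of estimators

Let $F(\cdot|x)$ and $G(\cdot|x)$ be the conditional laws of $Y$ and $C$. Write $S=1-F$, $\Lambda=-\log S$ and $\bar G(t|x)=P(C\ge t\mid X=x)$. Define
$$R(t|x)=\frac{\int_t^\tau S(y|x)\,dy}{S(t|x)},\qquad \sigma^2(x)=\int_0^\tau\frac{R^2(t|x)}{\bar G(t|x)}F(dt|x).\tag{1}$$
The symbol $\|\cdot\|$ is the Euclidean or the $L^2[0,1]$ norm, and $f[\nu]$, $\nu\in\mathbb Z$, are the Fourier coefficients of $f$. Throughout,
$$M=\lceil\log n\rceil,\qquad K=2M+1,\qquad k=\lceil\exp\sqrt{\log n}\,\rceil .$$
Thus $k$ grows faster than every power of $\log n$ and more slowly than every power of $n$.

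**The wavelets.** We use a band-limited tight frame with narrow bands, following Daubechies *et al.* (1986) and Dziubański and Hernández (1998). Fix a real function $g$ supported in $[-1,1]$ such that $\sum_{i\in\mathbb Z}g^2(t-i)=1$ and $\|g^{(l)}\|_\infty\le c^{l+1}(l!)^2$ for all $l$. One obtains such a function by normalizing $\exp\{-1/(1-t^2)\}$. Put
$$w(t)=g(M\log|t|),\quad w(0)=0,\qquad\psi(x)=\int w(t)\cos(2\pi tx)\,dt .$$
For $i\ge0$ let $p_i=e^{i/M}$ and $q_i=\lceil4p_i\rceil$. For $0\le j<q_i$ set
$$\psi_{ij}(x)=q_i^{-1/2}\sum_\nu w(\nu/p_i)\cos\{2\pi\nu(x-j/q_i)\}=q_i^{-1/2}p_i\sum_{l\in\mathbb Z}\psi\{p_i(x+l-j/q_i)\}.$$
Add $\psi_{-1,0}=1$, with $p_{-1}=q_{-1}=1$. The frequencies of level $i\ge0$ are distinct modulo $q_i$, so
$$\sum_j\langle f,\psi_{ij}\rangle^2=\sum_\nu w^2(\nu/p_i)\,|f[\nu]|^2.\tag{2}$$
Hence $f=\sum\langle f,\psi_{ij}\rangle\psi_{ij}$, and $\|\sum b_{ij}\psi_{ij}\|^2\le\sum b_{ij}^2$ for all coefficients $b_{ij}$. We write $\theta_i=(\langle m,\psi_{ij}\rangle)_j$.

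**The empirical coefficients.** Let $\mathcal S$ be a segment of consecutive indices, and divide $[0,1]$ into $D$ equal bins. In the spirit of Beran (1981), for $x$ in a bin $A$ put
$$\tilde m(x)=\int_0^\tau e^{-\hat\Lambda_A(t)}dt,\qquad \hat\Lambda_A(t)=\sum_{l\in\mathcal S:\,X_l\in A}\frac{\delta_lI(T_l<t)}{\#\{l'\in\mathcal S:X_{l'}\in A,\ T_{l'}\ge T_l\}}.\tag{3}$$
Let $\theta_i(\mathcal S,D)=(\langle\tilde m,\psi_{ij}\rangle)_j$. Set $u_i=p_i/n$ and $\eta_i=k^{-10}u_i^{1/2}$, and let $\mathrm{cl}_i$ clip each coordinate of a vector to $[-\eta_i,\eta_i]$. Define
$$\tilde\theta_i(\mathcal S)=\mathrm{cl}_i\,\theta_i(\mathcal S,\lceil\sqrt n\,\rceil),\qquad\tilde\theta_i=\tilde\theta_i(\{1,\dots,n\}).$$
Take consecutive segments $\mathcal S_1,\dots,\mathcal S_{3K}$ of length $\lfloor n/(3K)\rfloor$, and put
$$\check\theta_i=\operatorname*{med}_{1\le l\le K}\theta_i(\mathcal S_{3l},\lceil\sqrt{np_i}\,\rceil),\qquad \hat\beta_i=\operatorname*{med}_{1\le l\le K}\big\langle\tilde\theta_i(\mathcal S_{3l-1}),\tilde\theta_i(\mathcal S_{3l})\big\rangle .$$
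The first median is taken coordinatewise. Medians over blocks go back to Nemirovsky and Yudin (1983); Lovas and Tukora (2026) study them under strong mixing.

**The estimator.** If $\hat\beta_i\le u_i/k$, let $\theta_i^\dagger$ retain the $\min(k^{20},q_i)$ coordinates of $\check\theta_i$ of largest modulus, the others being set to zero. If $\hat\beta_i>u_i/k$, let
$$\theta_i^\dagger=(\check\theta_i-\mathrm{cl}_i\check\theta_i)+\hat\beta_i\,\tilde\theta_i/\|\tilde\theta_i\|^2,\tag{4}$$
where $0/0=0$. The first term is a soft thresholding. The second is a version of the block shrinkage of Efromovich and Pinsker (1984). Finally, let $\hat\theta_i$ be the projection of $\theta_i^\dagger$ onto the Euclidean ball with centre $\check\theta_i$ and radius $(ku_i)^{1/2}$, and set
$$\hat m=\sum_{i:\,p_i\le n}\sum_j\hat\theta_{ij}\psi_{ij}.\tag{5}$$
This estimator depends only on the data and on $\tau$.

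## 3. Assumptions and main results

Fix constants $B\ge2$ and $\lambda>0$.

**A.1** The pair $(X,Y)$ has a density, $1/B\le\ell\le B$, and $Y$ and $C$ are independent given $X$.

**A.2** We have $\bar G(\tau|x)\ge1/B$. On $[0,\tau)$ all the measures $G(dt|x)$ are bounded above by one measure $G^*$ of mass at most $B$. For every finite sequence $x_0<x_1<\cdots$,
$$\sum_l\sup_{t\le\tau}|\bar G(t|x_l)-\bar G(t|x_{l-1})|\le B.$$

**A.3** $\alpha(l)\le Bl^{-\lambda}$ for all $l\ge1$.

**A.4** For all $l\ge1$, $t\in[0,\tau]$ and Borel sets $A,A'\subset[0,1]$,
$$P(X_1\in A,\ T_1\ge t,\ X_{1+l}\in A')\le B\,|A'|\,P(X_1\in A,\ T_1\ge t).$$

We write **A.4°** for the case $t=0$ alone. It amounts to a uniform bound on the densities of the pairs $(X_1,X_{1+l})$.

For integers $r\ge1$ and $N\ge0$, let $\mathcal W(r,N)$ consist of the functions that belong to the Sobolev space $H^r$ on each piece of some partition of $[0,1]$ into at most $N+1$ intervals. Derivatives are taken piecewise. The break points need not be separated.

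We use a local minimax formulation, as in Golubev (1991). Fix $N\ge1$ and a law $P_0$ of $(X,Y,C)$ that satisfies A.1 and A.2 with $B/2$ in place of $B$ and has regression function $m_0\in\mathcal W(r,N-1)$. Let $\mathcal P(Q,\varrho)$ be the set of stationary models that satisfy A.1–A.4, whose marginal law $P$ is within total variation distance $\varrho$ of $P_0$, and for which
$$m\in\mathcal W(r,N),\qquad\|m^{(r)}-m_0^{(r)}\|^2\le Q.$$
Let $\mathcal R_n(Q,\varrho)$ be the infimum over all estimators of the maximal MISE on this set. With $\sigma_0$ and $\ell_0$ computed under $P_0$, put
$$\rho_n=n^{-2r/(2r+1)},\qquad d=\int_0^1\frac{\sigma_0^2}{\ell_0},\qquad \Gamma(Q)=\{(2r+1)Q\}^{\frac1{2r+1}}\Big\{\frac{rd}{\pi(r+1)}\Big\}^{\frac{2r}{2r+1}}.$$

**Proposition 1.** *If $\inf\sigma_0^2>0$, then $\liminf_n\rho_n^{-1}\mathcal R_n(Q,\varrho)\ge\Gamma(Q)$ for all $Q,\varrho>0$. This remains true if only independent samples are allowed.*

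**Theorem 1.** *Let $\lambda>\max\{1,4r/(2r+3)\}$. For every $Q\ge0$, the estimator (5) satisfies*
$$\lim_{\varrho\downarrow0}\ \limsup_{n\to\infty}\ \rho_n^{-1}\sup_{\mathcal P(Q,\varrho)}E\int_0^1(\hat m-m)^2\le\Gamma(Q).\tag{6}$$
*If $\lambda>4r+2$, the same holds with A.4° in place of A.4. In either case, the MISE is $o(\rho_n)$ for every fixed model that satisfies the assumptions and has $m\in\mathcal W(r,N)$.*

The next result describes what happens under slower mixing.

**Theorem 2.** *Let $Q,\varrho>0$.*

*(i) If $\inf\sigma_0^2>0$, then for every $\lambda>0$ there is $c_0>0$, independent of $Q$ and $\varrho$, such that $\mathcal R_n(Q,\varrho)\ge c_0n^{-3\lambda/(2\lambda+2)}$ for all large $n$.*

*(ii) For every $\lambda>1$,*
$$\sup_{\mathcal P(Q,\varrho)}E\int_0^1(\hat m-m)^2\le n^{o(1)}\big\{\rho_n+n^{-3\lambda/(2\lambda+2)}\big\}.$$

*(iii) Let $r\ge2$ and $\inf\sigma_0^2>0$. Then*
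$$\lim_{\varrho\downarrow0}\limsup_{n\to\infty}\big|\rho_n^{-1}\mathcal R_n(Q,\varrho)-\Gamma(Q)\big|=0\quad\text{for every }Q>0$$
*if and only if $\lambda>4r/(2r+3)$.*

**Remark 1.** Yahia and Benatia (2012) use $\inf\ell>0$ in the proof of their bound for $\hat m$. Together with this condition, their hypotheses imply A.1–A.3, A.4° and $\lambda>4r+2$, with $\tau$ the endpoint of $Y$. In their setting, the estimator (5) therefore replaces $O_p(\rho_n)$ by $o(\rho_n)$ in mean, and it satisfies the uniform bound (6). It needs no knowledge of $r$ and no smoothness of $\ell$.

**Remark 2.** Up to the value of $B$, A.4° implies A.4 in two common cases. One is that $P(T\ge\tau\mid X=x)$ is bounded away from zero. The other is that $T_1$ and $X_{1+l}$ are independent given $X_1$, for every $l$.

**Remark 3.** If $Y\le\tau$ and $\tau$ is unknown, one may stop the integral in (3) at the largest uncensored time in the bin, or at $0$ if there is none. By (12) below with $h=0$, the change is absorbed in the remainder of Lemma 2. All the results then remain valid.

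**Remark 4.** We give no upper bound for $\lambda\le1$, and for $r=1$ we do not prove that $\lambda>1$ is necessary. The powers of $k$ were chosen to simplify the proofs and are not recommendations for finite samples.

## 4. Proofs

Until the proofs of the lower bounds, we assume $\lambda>1$ and take $n$ large. The constants $c$ and the small exponents $\epsilon>0$ are uniform over the model and may change from line to line. We write $x\lesssim y$ for $x\le(\log n)^cy$. Put $\gamma=0$ under A.4, and $\gamma=2/\lambda$ under A.4° with $\lambda>4r+2$. In both cases $\gamma<1/(2r+1)$. Set
$$\kappa_n=n^{\gamma-1}+n^{-3\lambda/(2\lambda+2)}.$$
Then $\kappa_n\le n^{-\epsilon}\rho_n$ when $\lambda>4r/(2r+3)$.

All segments have length $s\in[n/(4K),n]$. Let $L=\lceil kn^{1/(1+\lambda)}\rceil$, so that $L\le\sqrt n$. For a function $\zeta$ of one observation, put
$$\mathbb S(\zeta)=\sum_{l\in\mathcal S}\{\zeta(O_l)-E\zeta\},\qquad V(\zeta)=\operatorname{Var}\zeta+2\sum_{l=1}^{L}|\operatorname{Cov}(\zeta(O_1),\zeta(O_{1+l}))|.$$
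The first notation is also used for vector-valued $\zeta$.

The functions $t\mapsto g(M\log(1+t/M))$ are supported in $[-2,2]$. They satisfy derivative bounds of the same form as $g$, uniformly in $M$, because the inner functions are uniformly analytic there. Repeated integration by parts gives $|\psi(x)|\le c\exp(-\sqrt{|x|/M}/c)$. Therefore
$$\int_0^1|\psi_{ij}|\lesssim p_i^{-1/2},\qquad\sup_x\sum_j|\psi_{ij}(x)|\lesssim p_i^{1/2}.\tag{7}$$

Lemma 1 describes the true coefficients, Lemma 2 linearizes (3), Lemma 3 treats $\check\theta_i$, and Lemma 4 treats the shrinkage.

**Lemma 1.** *The total variation of $m$ is at most $c$. For $i\ge0$ with $p_i\le n$, one can delete at most $ck$ coordinates of $\theta_i$ so that the remaining vector has norm at most $a_i+n^{-2}$, where*
$$a_i^2=\sum_{\nu\ne0}w^2(\nu/p_i)\frac{|m^{(r)}[\nu]|^2}{(2\pi\nu)^{2r}}\le cp_i^{-2r}.$$

*Proof.* Let $m^\circ$ be the periodic function of mean zero whose $r$th derivative is $m^{(r)}-m^{(r)}[0]$. Its supremum norm and total variation are at most $c$. By (2), its coefficient vector at level $i$ has norm $a_i$. The difference $m-m^\circ$ is bounded by $c$ and is a polynomial of degree at most $r$ on each piece. This proves the first assertion.

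Extend $m-m^\circ$ periodically. Delete the indices $j$ for which $j/q_i$ is within circular distance $k/p_i$ of $0$ or of a break point. For any other $j$, the extension agrees on $|x-j/q_i|\le k/p_i$ with a polynomial, and this polynomial is bounded on $\mathbb R$ by $c(1+p_i|x-j/q_i|)^r$. All moments of $\psi$ vanish. The coefficient of $m-m^\circ$ is therefore at most $c\int_{|y|>k}(1+|y|)^r|\psi(y)|\,dy\le n^{-3}$ in modulus. □

In particular $|m[\nu]|\le c/|\nu|$, and the frame inequality gives
$$\int(\hat m-m)^2\le\sum_{p_i\le n}\|\hat\theta_i-\theta_i\|^2+c/n.\tag{8}$$

**Lemma 2.** *Let $\sqrt n\le D\le n$ and $P_A=P(X\in A)$. There are functions $\varphi_A$ of one observation, bounded by $c$, centred, and vanishing when $X\notin A$, such that almost surely*
$$\Big|\tilde m(x)-m(x)-\frac{\mathbb S(\varphi_A)}{sP_A}\Big|\lesssim o_A+D^{\gamma-1}+\Upsilon_A\qquad(x\in A).\tag{9}$$
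*The numbers $o_A\ge0$ are deterministic, with $\sum_Ao_A\le c$. The random variables $\Upsilon_A\ge0$ satisfy, for all deterministic $b_A\ge0$ and $y\ge1$,*
$$P\Big(\sum_Ab_A\Upsilon_A>yM^3\frac Dn\sum_Ab_A\Big)\le c(y^{-1}+k^{-2}).\tag{10}$$
*Moreover, $d_D:=\sum_AE(\varphi_A^2\mid X\in A)/(D^2P_A)$ tends to $d$, uniformly over the model, as $D\to\infty$ and $\varrho\to0$.*

*Proof. Step 1: change of time.* Fix $A$. Let $\mu$ be the law of $(T,\delta)$ given $X\in A$, and put
$$H(t)=\mu(T\ge t),\qquad h_0=H(\tau),\qquad\Lambda_A(t)=\int_0^t\frac{\mu(dt',\delta=1)}{H(t')}.$$
Adjoin to the observations independent uniform variables $\upsilon_l$ on $(0,1)$. This does not change $\alpha$. Put $U_l=H(T_l+)+\upsilon_l\{H(T_l)-H(T_l+)\}$, which is uniform given $X_l\in A$. Almost surely on $\{X_l\in A\}$, we have $T_l\ge t\iff U_l\le H(t)$ for all $t$, and $U_l=H(T_l)$ if $\delta_l=1$. Define
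$$\hat\Pi(h)=\frac1{sP_A}\sum_{l\in\mathcal S}I(X_l\in A,U_l\le h),\qquad\hat\Pi_1(h)=\frac1{sP_A}\sum_{l\in\mathcal S}\delta_lI(X_l\in A,U_l\le h).$$
Their means are $h$ and a function $\Pi_1(h)$ with $0\le d\Pi_1\le dh$. Let $\Delta$ and $\Delta_1$ be their deviations from these means, regarded also as signed measures. Integrals from $h$ to $1$ are over $(h,1]$. At $h=H(t)$,
$$e^{-\Lambda_A(t)}=\mathsf S(h):=\exp\Big(-\int_h^1\frac{d\Pi_1(y)}y\Big),\qquad e^{-\hat\Lambda_A(t)}=\hat{\mathsf S}(h):=\exp\Big(-\int_h^1\frac{d\hat\Pi_1}{\hat\Pi}\Big).$$

Let $S^*(t)=P(Y>t\mid X\in A)$. On $[0,\tau)$, A.2 gives $\mu(dt,\delta=0)\le S^*(t)G^*(dt)$ and $H(t+)\ge S^*(t)/B$. Hence $\int_{h_0}^1y^{-1}\{dy-d\Pi_1(y)\}\le B^2$, and
$$\mathsf S(h)\le e^{B^2}h\qquad(h_0\le h\le1).\tag{11}$$

*Step 2: bias.* Let $o_A$ be the oscillation of $m$ on $A$, plus the oscillation on $A$ of $x\mapsto\bar G(\cdot|x)$ in the supremum norm on $[0,\tau]$. Then $\sum_Ao_A\le c$. We have
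$$d\Lambda_A(t)=\frac{E\{\bar G(t|X)F(dt|X)\mid X\in A\}}{E\{\bar G(t|X)S(t|X)\mid X\in A\}},$$
so $\Lambda_A$ is within a factor $1+Bo_A$ of $-\log S^*$. Since $|e^{-by}-e^{-y}|\le|\log b|$ for $b>0$ and $y\ge0$, it follows that $|\int_0^\tau e^{-\Lambda_A}-m(x)|\le co_A$ on $A$.

*Step 3: a deterministic expansion.* Put
$$W(h)=\sup_{y\le h}\max\Big\{\Delta^2(y),\ \Delta_1^2(y),\ \Big|\int_{(0,y]}\Delta\,d\Delta_1\Big|\Big\},\qquad \mathcal L(h)=\int_h^1\frac{d\Delta_1}y-\int_h^1\frac{\Delta\,d\Pi_1}{y^2}.$$
Suppose that $Z>0$ and that $W(h)\le Z\max(h,Z)$ on $[h_0,1]$. We claim that
$$|\hat{\mathsf S}(h)-\mathsf S(h)+\mathsf S(h)\mathcal L(h)|\le cZ\qquad(h_0\le h\le1),\tag{12}$$
where the product is read as zero at $h=0$.

Integration by parts gives $|\mathcal L(h)|\le c(\sqrt{Z/h}+Z/h)$. First let $h\ge4Z$. Then $y/2\le\hat\Pi(y)\le3y/2$ on $[h,1]$, and
$$\log\frac{\mathsf S(h)}{\hat{\mathsf S}(h)}=\mathcal L(h)-\int_h^1\frac{\Delta\,d\Delta_1}{y^2}+\int_h^1\frac{\Delta^2\,d\hat\Pi_1}{y^2\hat\Pi}.$$
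The last integral is at most $2Z\int_h^1y^{-2}d\hat\Pi$. Integration by parts bounds each of the two integrals by $cZ/h$. Taylor's formula and (11) now give (12), and also $\hat{\mathsf S}(h)\le ch$.

If $h<4Z$, each of the three terms in (12) is at most $cZ$ in modulus. For $\mathsf S$ and $\mathsf S\mathcal L$ this follows from (11). For $\hat{\mathsf S}$ it is trivial when $4Z>1$, and otherwise $\hat{\mathsf S}(h)\le\hat{\mathsf S}(4Z)\le cZ$. The claim follows.

The linear term $-\int_0^\tau(\mathsf S\mathcal L)(H(t))\,dt$ equals $\mathbb S(\varphi_A)/(sP_A)$, where
$$\varphi_A=-I(X\in A)\int_0^\tau\mathsf S(H(t))\Big\{\frac{\delta I(U>H(t))}U-\int_{U\vee H(t)}^1\frac{d\Pi_1}{y^2}\Big\}dt.$$
This function is centred, and it is bounded by (11).

*Step 4: choice of $Z$.* Let $J=\lceil\log_2n\rceil$ and $z=D^{\gamma-1}\ge1/n$. Consider the left-open dyadic intervals of length at least $2^{-J}$. For $h\in\{1,1/2,\dots,2^{-J}\}$ put
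$$\Sigma(h)=\sum_{I\subset(0,h]}\{\Delta(I)^2+\Delta_1(I)^2\},\qquad\Sigma'(h)=\Sigma(h)+h/n.$$
On an interval $I$ of the finest level, both $\Delta$ and $\Delta_1$ have total variation at most $|\Delta(I)|+2|I|$. An initial part of a dyadic subinterval of $(0,h]$ is a union of at most $J+1$ dyadic intervals and part of a finest one. Its squared $\Delta$- or $\Delta_1$-measure is thus at most $cJ\Sigma'(h)$.

Write $\int_{(0,y]}\Delta\,d\Delta_1$ as a double integral. Pairs of points in the same finest interval contribute at most $c\Sigma'(h)$. The other pairs contribute $\sum_I\Delta(I^-)\Delta_1(I^+\cap(0,y])$, where $I^-$ and $I^+$ are the left and right halves of $I$. The terms with $I^+\subset(0,y]$ total at most $\Sigma(h)$, and at most $J$ further terms are nonzero. Hence $W(h)\le cJ^2\Sigma'(h)$.

Let $\Upsilon_A=\sum_h\Sigma(h)/h$, the sum being over those dyadic $h$ that are at least $\max(h_0,z)$. Since $W$ is nondecreasing, Step 3 applies with $Z=cJ^2(z+\Upsilon_A)$. This proves (9).

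*Step 5: proof of (10).* Fix such an $h$ and one dyadic level. The functions $I(X\in A,U\in I)$, for $I\subset(0,h]$ at this level, have disjoint supports. Their variances sum to at most $ch/D$.

Given the data, the probability of $\{U_1\le h\}$ is either $I(T_1\ge\tau)$ or a convex combination of $I(T_1\ge t)$ and $I(T_1>t)$ for some $t<\tau$. Under A.4, the absolute covariances at lag $l$ therefore sum to at most $ch/D^2$, and we recall that $L\le D$. Under A.4°, Lemma 5(i) bounds their sum by $c\min\{D^{-2},\alpha(l)\}$. The sum of this bound over $l$ is at most $cD^{-2+2/\lambda}\le ch/D$.

In both cases the quantities $V$ of these functions sum to at most $ch/D$. The same is true after multiplying the functions by $\delta$. Thus $\Upsilon_A=s^{-2}\sum_\zeta\mathbb S(\zeta)^2$ for a finite family with $\sum_\zeta V(\zeta)\le cJ^2D$. Apply Lemma 7 to the union of these families, weighted by $b_A^{1/2}$.

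*Step 6: the variance.* The function $\varphi_A$ is an integral against the counting process martingale of one observation with law $\mu$. The usual isometry gives
$$E(\varphi_A^2\mid X\in A)=\int_0^\tau\Big\{\frac1{H(t)}\int_t^\tau e^{-\Lambda_A}\Big\}^2\mu(dt,\delta=1).$$
The integrand is bounded by (11). If a sequence of laws satisfying (11) converges in total variation, the integrands converge wherever the limiting $H$ is positive. So this functional of $\mu$ is bounded and continuous. At the conditional law $\mu_x$ given $X=x$ under $P_0$, it equals $\sigma_0^2(x)$.

Only the law of $(T\wedge\tau,\delta I(T<\tau))$ matters here, and by A.1 and A.2 these laws $\mu_x$ have a common dominating measure. Averaging over bins is a contraction of $L^1$ and converges strongly to the identity. Hence, writing $A$ for the bin of $x$, both $\|\mu-\mu_x\|_{TV}$ and $|DP_A-\ell_0(x)|$ tend to zero in $L^1(dx)$ as $D\to\infty$ and $\varrho\to0$. Bounded convergence gives $d_D\to d$. □

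We now fix a level with $p_i\le n$ and usually omit the index $i$. The linear term of (9) has coefficient vector $\xi=\mathbb S(\zeta)/s$, where
$$\zeta_j=\sum_A\varphi_AP_A^{-1}\int_A\psi_{ij}.$$
Let $\omega_i=\sum_\nu w^2(\nu/p_i)\le cp_i$ and $\omega_{-1}=1$. By (2), $\sum_j(\int_A\psi_{ij})^2\le\omega_i/D^2$. Together with the frame inequality, A.4° and (7), this gives
$$\|\zeta\|^2\le cp,\quad E\|\zeta\|^2\le\omega_id_D,\quad E\langle b,\zeta\rangle^2\le c\|b\|^2,\quad E|\zeta_j(O_1)\zeta_j(O_{1+l})|\lesssim1/p.\tag{13}$$

**Lemma 3.** *We have $\check\theta-\theta=e'+e''$, where*
$$\|e'\|_\infty^2\lesssim k\kappa_n,\qquad\|e'\|^2\lesssim u+n^{\gamma-1},\qquad E\|e''\|^2\lesssim1/n.$$

*Proof.* Here $D=\lceil\sqrt{np}\,\rceil$. By (13) and Lemma 5(i), $\sum_jV(\zeta_j)\le cp$. For a single coordinate they give
$$|\operatorname{Cov}(\zeta_j(O_1),\zeta_j(O_{1+l}))|\lesssim\min\{1/p,\ p\alpha(l)\}\le\alpha(l)^{1/2}.$$
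Therefore $V(\zeta_j)\lesssim1+L^{1-\lambda/2}\lesssim kn\kappa_n$. This is the source of the critical exponent.

Integrate (9) against $|\psi_{ij}|$. By (7), the two deterministic terms contribute $\lesssim n^{-1/2}+(n^{\gamma-1}/p)^{1/2}$. By (10), the random term contributes $\lesssim p^{-1/2}D/n\lesssim n^{-1/2}$ with probability at least $0.995$. Lemma 7 controls the linear term. So, with probability at least $0.99$,
$$|\theta_{ij}(\mathcal S,D)-\theta_{ij}|^2\lesssim\{1+V(\zeta_j)\}/n+n^{\gamma-1}/p.$$
By Lemma 6, the median obeys the same bound outside an event of probability $\lesssim1/n$. Assign its error to $e'_j$ when the bound holds and to $e''_j$ otherwise. Since $m$ and $\tilde m$ take values in $[0,\tau]$, (7) gives $|e''_j|^2\lesssim1/p$. Summation over $j$ completes the proof. □

Call a level *high* if $u\ge k^{-2}\rho_n$. For a high level take $D=\lceil\sqrt n\,\rceil$, and put
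$$\bar\theta=\mathrm{cl}\,\theta,\qquad\beta=\|\bar\theta\|^2,\qquad v=E\|\zeta\|^2/n\le cu.$$
Lemma 1 gives
$$\sqrt\beta\le a_i+k^{-9}\sqrt u\le k^c\sqrt u,\qquad\#\{j:|\theta_j|>\eta/2\}\le4\beta/\eta^2\le k^c.\tag{14}$$

**Lemma 4.** *Consider a high level.*

*(a) Outside an event of probability $\lesssim1/n$, we have $|\hat\beta-\beta|\le k^{-3}\sqrt{u(u+\beta)}$.*

*(b) If $\beta\ge u/(2k)$, then outside an event of probability $\lesssim k^{-2}$,*
$$\Big\|\frac{\hat\beta\,\tilde\theta}{\|\tilde\theta\|^2}-\bar\theta\Big\|\le\Big(\frac{\beta v}{\beta+v}\Big)^{1/2}+k^{-2}\sqrt u.$$

*Proof.* Since $p\ge n^\epsilon$, (13) allows us to apply Lemma 8 to $\zeta/\sqrt{cp}$. For any segment, with probability at least $1-n^{-\epsilon}$,
$$\big|\|\xi\|^2-nv/s\big|\le n^{-\epsilon}u,\qquad|\langle\xi,\bar\theta\rangle|\le n^{-\epsilon}\sqrt{u\beta},\qquad\|\xi\|_\infty\le n^{-\epsilon}\sqrt u.\tag{15}$$

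By (9), $\theta_i(\mathcal S,D)=\theta+\xi+b'+b''$, where $b'$ comes from the terms $o_A+\Upsilon_A$ and $b''$ from $D^{\gamma-1}$. By (7) and (10), $\|b'\|_1\le k^2\sqrt u$ outside an event of probability $\lesssim k^{-2}$. By (2), $\|b''\|\lesssim n^{(\gamma-1)/2}\le n^{-\epsilon}\sqrt u$. Clipping is 1-Lipschitz and its range has length $2\eta$, so
$$\|\tilde\theta(\mathcal S)-\mathrm{cl}(\theta+\xi)\|\le(2\eta\|b'\|_1)^{1/2}+\|b''\|\le ck^{-4}\sqrt u.$$
Under (15), the coordinates of $\mathrm{cl}(\theta+\xi)-\bar\theta-\xi$ vanish where $|\theta_j|\le\eta/2$, and are at most $\|\xi\|_\infty$ in modulus elsewhere. With (14), we obtain
$$\|\tilde\theta(\mathcal S)-\bar\theta-\xi\|\le ck^{-4}\sqrt u\tag{16}$$
outside an event of probability $\lesssim k^{-2}$.

Let $\xi'$ and $\xi''$ belong to two adjacent segments of equal length. The union of the segments has linear term $(\xi'+\xi'')/2$. Apply the first bound of (15) to all three segments. Polarization gives $|\langle\xi',\xi''\rangle|\le cn^{-\epsilon}u$. By (15) and (16), each inner product in the definition of $\hat\beta$ therefore satisfies the bound in (a) with probability at least $0.99$. Lemma 6 proves (a).

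For the full sample, (15) and (16) give $|\|\tilde\theta\|^2-\beta-v|\le k^{-3}\sqrt{u(u+\beta)}$. Under the hypothesis of (b), $u+\beta\le3k(\beta+v)$, so this error is $o(\beta+v)$. Put $\chi=\beta/(\beta+v)$. Using (a),
$$\Big|\frac{\hat\beta}{\|\tilde\theta\|^2}-\chi\Big|\,\|\tilde\theta\|\le ck^{-3}\Big\{\frac{u(u+\beta)}{\beta+v}\Big\}^{1/2}\le ck^{-5/2}\sqrt u.$$
Finally $(1-\chi)\sqrt\beta\le\sqrt v$, so (15) gives
$$\|\chi\xi-(1-\chi)\bar\theta\|^2\le\frac{\beta v}{\beta+v}+cn^{-\epsilon}u.$$
These two bounds and (16) prove (b). □

**Proof of Theorem 1.** At every level, $\hat\theta$ is within $\sqrt{ku}$ of $\check\theta$. By Lemma 3,
$$E\|\hat\theta-\theta\|^2\lesssim ku+n^{\gamma-1}.\tag{17}$$
There are $O(\log^2n)$ levels, so those that are not high contribute $o(\rho_n)$ to (8).

At a high level $\|e'\|\le\sqrt{ku}$, so $\theta$ is within $\|e''\|$ of the ball that defines $\hat\theta$. Projection is a contraction, whence
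$$\|\hat\theta-\theta\|\le\min\{\|\theta^\dagger-\theta\|,\ 2\sqrt{ku}\}+\|e''\|.\tag{18}$$
The exceptional event of Lemma 4(a) therefore contributes $\lesssim k/n$ to the mean square. Outside this event there are two cases.

*Case 1: $\hat\beta\le u/k$.* Then $\beta\le2u/k$, so at most $2k^{19}$ coordinates of $\theta$ exceed $\eta$ in modulus. Let $E_*$ be the error of the best approximation of $\theta$ by a vector with at most $k^{20}$ nonzero entries. By Lemma 1,
$$E_*^2\le\min\{2p/(nk),\ cp^{-2r}+2n^{-4}\}\le ck^{-2/3}\rho_n.$$
Let $\mathcal J$ be the selected index set and $\mathcal J_*$ an optimal set of the same size. The restriction of $\check\theta$ to $\mathcal J_*\setminus\mathcal J$ has no larger norm than its restriction to $\mathcal J\setminus\mathcal J_*$. The triangle inequality gives
$$\|\theta^\dagger-\theta\|\le2E_*+3k^{10}\|e'\|_\infty+3\|e''\|.\tag{19}$$

*Case 2: $\hat\beta>u/k$.* Then $\beta\ge u/(2k)$. By (14) and $a_i^2\le cp^{-2r}$, this forces $p^{2r+1}\le ckn$. Hence
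$$u\le ck^{1/3}\rho_n.\tag{20}$$
We now use the hypothesis $\lambda>4r/(2r+3)$. It gives $\kappa_n\le n^{-\epsilon}\rho_n$, and so $\|e'\|_\infty\le\eta/2$. Soft thresholding is 1-Lipschitz and vanishes on $[-\eta,\eta]$. By (14), the first term of (4) is therefore within $k^c\|e'\|_\infty+\|e''\|$ of $\theta-\bar\theta$.

The second term of (4) is covered by Lemma 4(b). By (18) and (20), the exceptional event there contributes $\lesssim k^{-2}\cdot ku+1/n\lesssim k^{-2/3}\rho_n$ to the mean square.

We combine the two cases, using (14) and the identity $\beta v/(\beta+v)=\min_\chi\{(1-\chi)^2\beta+\chi^2v\}$. For any deterministic $\chi_i\in[0,1]$,
$$\big(E\|\hat\theta_i-\theta_i\|^2\big)^{1/2}\le\big\{(1-\chi_i)^2a_i^2+\chi_i^2\omega_id_D/n\big\}^{1/2}+k^{-1/4}\rho_n^{1/2}.\tag{21}$$
By Minkowski's inequality, the last term remains negligible after summation over the levels.

Suppose that $Q,d>0$. Otherwise replace them by larger positive numbers and pass to the limit. Take Pinsker's weights
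$$\chi_i=\{1-(2\pi p_i/\Omega)^r\}_+,\qquad\Omega^{2r+1}=\frac{nQ\pi(r+1)(2r+1)}{rd}.\tag{22}$$
The frequencies of level $i$ satisfy $e^{-1/M}\le|\nu|/p_i\le e^{1/M}$. Those of the high levels tend to infinity, so the Fourier coefficients of the fixed function $m_0^{(r)}$ contribute $o(1)$ there. Summing over the high levels gives
$$\sum_i(1-\chi_i)^2a_i^2\le\{Q+o(1)\}\Omega^{-2r},$$
$$\sum_i\chi_i^2\omega_i\le\sum_{\nu\ne0}\Big\{1-\Big(\frac{2\pi|\nu|}{e^{1/M}\Omega}\Big)^r\Big\}_+^2\le\frac{e^{1/M}\Omega}\pi\,\frac{2r^2}{(r+1)(2r+1)}.$$
By Lemma 2, $d_D\to d$. The resulting bound is thus asymptotically $Q\Omega^{-2r}+2rQ\Omega^{-2r}=\Gamma(Q)\rho_n$, which proves (6).

For a fixed model, take $P_0$ to be its marginal law, enlarge $B$ and $N$, and put $Q=0$. □

**Proof of Proposition 1.** We use the van Trees method, as in Belitser and Levit (1995) and Gill and Levit (1995). Here $F,S,\Lambda,R,\bar G$ refer to $P_0$. For a large constant $\Lambda_*$, put
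$$b(t,x)=-I\{t\le\tau,\ \Lambda(t|x)\le\Lambda_*\}\frac{R(t|x)}{\bar G(t|x)},\qquad\sigma_*^2(x)=\int b^2\bar G\,dF.$$
Then $0\le\sigma_0^2-\sigma_*^2\le B\tau^2e^{-\Lambda_*}$, so $\sigma_*^2$ is bounded away from zero. Define the bounded function
$$\Phi(y,x)=\sigma_*^{-2}(x)\Big\{b(y,x)-\int_0^yb\,d\Lambda\Big\}.$$
Differentiation shows that $\int_t^\infty\Phi\,dF=-\sigma_*^{-2}S(t|x)\int_0^tb\,d\Lambda$. Taking $t=0$, and then integrating over $t\in[0,\tau]$, we obtain
$$\int\Phi\,dF=0,\qquad\int(y\wedge\tau)\,\Phi\,dF=1.\tag{23}$$

If $\|f\|_\infty$ is small, the law $\{1+f(X)\Phi(Y,X)\}P_0$ therefore has regression function $m_0+f$, with $\ell_0$ and $G$ unchanged. The likelihood ratio of one observation is $1+f(X)\bar\Phi$, where
$$\bar\Phi=\sigma_*^{-2}\Big\{\delta b(T,X)-\int_0^Tb\,d\Lambda\Big\},\qquad E_0(\bar\Phi^2\mid X)=\sigma_*^{-2}(X).$$

Divide $[0,1]$ into a fixed number $J$ of equal intervals $I_l$. Let $\mathcal I_l$ be the average of $\ell_0/\sigma_*^2$ on $I_l$, and put $d'=J^{-1}\sum_l1/\mathcal I_l$. Define $\Omega$ by (22), with $d'$ in place of $d$. Fix a small $\varepsilon>0$. Choose a smooth $1/J$-periodic function $h$ with values in $[0,1]$ that vanishes near the endpoints of the $I_l$ and satisfies $\int h\ge1-\varepsilon$. Put
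$$f=h\sum_{l,\nu}\vartheta_{l\nu}\phi_{l\nu},\qquad\phi_{l\nu}(x)=\sqrt{2J}\sin(\pi J\nu x)\,I(x\in I_l),$$
where $\nu$ runs over the integers with $x_\nu:=\pi J\nu/\Omega\in[\varepsilon,1)$.

Let $s_{l\nu}^2=(x_\nu^{-r}-1)/(n\mathcal I_l)$. Give the variables $\vartheta_{l\nu}/s_{l\nu}$ independent priors with a common smooth, symmetric, compactly supported density. Choose it with variance at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$; a smoothly truncated normal density will do. Then $\|f\|_\infty=O(\Omega/\sqrt n)\to0$. By Leibniz's rule,
$$\|f^{(r)}\|\le\Big\{\sum_{l,\nu}(\pi J\nu)^{2r}\vartheta_{l\nu}^2\Big\}^{1/2}+O(1/\Omega).$$
The sum has $O(\Omega)$ independent terms, each of size $O(1/\Omega)$. Its mean is at most
$$\{1-\varepsilon+o(1)\}\frac{d'\Omega^{2r+1}}{\pi n}\int_0^1(x^r-x^{2r})\,dx=\{1-\varepsilon+o(1)\}Q.$$
By Hoeffding's inequality, the independent model belongs to $\mathcal P(Q,\varrho)$ except on a set of prior probability $e^{-\Omega/c}$. Estimators may be restricted to take values in $[0,\tau]$, so this set contributes $o(\rho_n)$ to the Bayes risk.

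The van Trees inequality bounds the Bayes risk for an affine function of a scalar parameter from below. The bound is the squared slope divided by the sum of the mean Fisher information of the sample and that of the prior. Apply it to $\langle m_0+f,\phi_{l\nu}\rangle$ as a function of $\vartheta_{l\nu}$, given the other parameters. By the Riemann–Lebesgue lemma, the slope $\int h\phi_{l\nu}^2$ is at least $1-\varepsilon-o(1)$, and the sample information is at most $\{1+o(1)\}n\mathcal I_l$. By Bessel's inequality, the Bayes MISE is at least
$$\frac{(1-\varepsilon)^2-o(1)}{1+2\varepsilon}\sum_{l,\nu}\frac{1-x_\nu^r}{n\mathcal I_l}=\{1-O(\varepsilon)-o(1)\}\frac{d'\Omega}{\pi n}\,\frac r{r+1}.$$
The quantity $d'\Omega r/\{\pi n(r+1)\}$ is $\Gamma(Q)\rho_n$ with $d'$ in place of $d$. Let $n\to\infty$, and then successively $\varepsilon\to0$, $J\to\infty$ and $\Lambda_*\to\infty$, so that $d'\to d$. □

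**Proof of Theorem 2.** (i) We add a rare regime that lasts a long time and is often absent from the sample. Mark each integer independently with probability $1/(4n)$, and let $L_0=\lfloor n^{1/(1+\lambda)}\rfloor$. Call a time $t$ *special* if $(t-L_0,t]$ contains a mark. The probability $\varpi$ of this event satisfies $\varpi\le L_0/(4n)$ and $\varpi\asymp n^{-\lambda/(1+\lambda)}$.

Choose $x_n$ with $P_0(X\le x_n)=4\sqrt\varpi$. Take $\Phi$ from the preceding proof, and a constant $c_1>0$ with $c_1|\Phi|\le1$. Define
$$\frac{dP_1}{dP_0}=\frac{I(X\le x_n)(1+c_1\Phi)}{4\sqrt\varpi}\le\frac1{2\sqrt\varpi}.$$
Given the marks, draw the vectors $(X_t,Y_t,C_t)$ independently, from $P_1$ at special times and from $P_0$ at other times. This process is stationary.

Its marginal law $(1-\varpi)P_0+\varpi P_1$ has a density with respect to $P_0$ that depends only on $(X,Y)$ and tends uniformly to 1. So A.1, A.2 and the total variation constraint hold for large $n$. The joint law at two distinct times has density at most $5/4+\sqrt\varpi$ with respect to $P_0\otimes P_0$. Since $\ell_0\le B/2$, this gives A.4.

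For $l\ge L_0$ we have $\alpha(l)=0$. For $l<L_0$, generate the observations after time $t$ while ignoring all marks up to time $t$. This makes them independent of the past, and changes them with probability at most $\varpi$. Hence $\alpha(l)\le2\varpi\le L_0^{-\lambda}\le l^{-\lambda}$, and A.3 holds.

By (23), the regression function is
$$m=m_0+c_1\frac{\sqrt\varpi/4}{1-\varpi+\sqrt\varpi/4}\,I_{[0,x_n]}.$$
It has at most one more break point than $m_0$, and the same piecewise $r$th derivative. The model thus belongs to $\mathcal P(Q,\varrho)$, and $\|m-m_0\|^2\asymp\varpi^{3/2}$.

With probability at least $1-(n+L_0)/(4n)\ge1/2$, none of the times $1,\dots,n$ is special. So the law of the sample dominates one half of the law of an independent sample from $P_0$. For every estimator $m^*$,
$$E_0\|m^*-m_0\|^2+2E\|m^*-m\|^2\ge\tfrac12\|m-m_0\|^2.$$
This proves (i).

(ii) By (17), the levels with $u\le k\rho_n$ contribute $\lesssim k^2\rho_n$. The derivations of (18), (19) and (20) used only $\lambda>1$. By (20), every other level falls under Case 1, outside the exceptional event of Lemma 4(a). By (18), (19) and Lemma 3, it contributes at most $k^c(\rho_n+\kappa_n)$. Now apply (8), noting that $\gamma=0$.

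(iii) For $r\ge2$ we have $4r/(2r+3)>1$, so sufficiency follows from Proposition 1 and Theorem 1. If $\lambda\le4r/(2r+3)$, then $3\lambda/(2\lambda+2)\le2r/(2r+1)$. Part (i) gives $\liminf_n\rho_n^{-1}\mathcal R_n(Q,\varrho)\ge c_0$ for all $Q,\varrho>0$, whereas $\Gamma(Q)\to0$ as $Q\to0$. □

## Appendix A

We assume A.3 with $\lambda>1$ and keep the notation of Section 4. No constant below depends on the dimension of the vectors.

**Lemma 5.** *(i) (Dehling and Philipp, 1982.) Let $U$ and $U'$ be Euclidean random vectors of norm at most 1, determined by the observations up to time $t$ and from time $t+l$ on, respectively. Then $|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le c\alpha(l)$, with an absolute constant $c$.*

*(ii) (Volkonskii and Rozanov, 1959.) Let $Z_1,\dots,Z_q$ be complex random variables of modulus at most 1, determined by successive segments at distance at least $l$ from one another. Then $|E\prod Z_t-\prod EZ_t|\le16(q-1)\alpha(l)$.*

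Changing the signs of coordinates in (i) gives $\sum_j|\operatorname{Cov}(U_j,U'_j)|\le c\alpha(l)$, which is the form we use.

Next, let $\mathbb S'$ be a sum of $q$ random vectors determined by segments as in (ii), and let $\mathbb S^*$ be the sum of independent copies of these vectors. The function $e^{-y\|\cdot\|^2}$ is the Fourier transform of a Gaussian probability measure. Integrating (ii) against this measure gives
$$\big|Ee^{-y\|\mathbb S'\|^2}-Ee^{-y\|\mathbb S^*\|^2}\big|\le16q\alpha(l)\qquad(y>0).\tag{A1}$$

**Lemma 6.** *For $1\le l\le K$, let $E_l$ be an event determined by $\mathcal S_{3l-1}\cup\mathcal S_{3l}$, with $P(E_l)\le1/100$. The probability that more than half of these events occur is $\lesssim1/n$.*

*Proof.* For independent events, this probability is at most $2^K10^{-K}\le1/n$. By Lemma 5(ii), the characteristic functions of the two counts differ by at most $16K\alpha(\lfloor n/(3K)\rfloor)$. By Fourier inversion, so do their point probabilities. There are at most $K$ values to sum over. □

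**Lemma 7.** *For a finite family $\zeta=(\zeta_j)$ of bounded functions and $y>0$,*
$$P\Big\{\|\mathbb S(\zeta)\|^2>ys\sum_jV(\zeta_j)\Big\}\le c(y^{-1}+k^{-2}).$$

*Proof.* Cut the segment into blocks of length $L$, the last one possibly shorter. Let $\mathbb S'$ be the sum over the odd blocks, or over the even ones. Its independent version satisfies $E\|\mathbb S^*\|^2\le s\sum_jV(\zeta_j)$, and $(n/L+1)\alpha(L)\le ck^{-2}$. By (A1), for $x>0$,
$$P(\|\mathbb S'\|^2>x)\le2E\big(1-e^{-\|\mathbb S'\|^2/x}\big)\le\frac{2s}x\sum_jV(\zeta_j)+ck^{-2}.$$
Apply this to both sums with $x=ys\sum_jV(\zeta_j)/4$. □

The last lemma controls a squared norm without any density assumption on triples or quadruples of observations.

**Lemma 8.** *Let $\zeta=(\zeta_j)$ be centred, with $\|\zeta\|\le1$. Suppose that for some $\epsilon_0>0$, all unit vectors $b$ and all $l\ge1$,*
$$E\langle b,\zeta\rangle^2\le n^{-\epsilon_0},\qquad\sum_jE|\zeta_j(O_1)\zeta_j(O_{1+l})|\le n^{-\epsilon_0}.$$
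*Write $\mathbb S=\mathbb S(\zeta)$. There is $\epsilon>0$, depending only on $\epsilon_0$ and $\lambda$, such that for every unit vector $b$,*
$$E\big|\|\mathbb S\|^2-sE\|\zeta\|^2\big|+E\langle b,\mathbb S\rangle^2+E\|\mathbb S\|_\infty^2\le csn^{-\epsilon}.$$

*Proof.* Put $v=E\|\zeta\|^2\le1$. We have $\sum_l\min\{n^{-\epsilon_0},\alpha(l)\}\le cn^{-\epsilon}$. By Lemma 5(i), the covariance matrix $\Sigma_t$ of a sum of $t$ consecutive terms therefore satisfies
$$\|\Sigma_t\|_{\rm op}\le ctn^{-\epsilon},\qquad|\operatorname{tr}\Sigma_t-tv|\le ctn^{-\epsilon}.\tag{A2}$$
This bounds the second expectation.

Choose $a>0$ with $1/2+a<\lambda(1/2-2a)$. Divide the segment into $q$ blocks of length $t=\lfloor n^{1/2-a}\rfloor$, separated by gaps of length $\lceil n^{1/2-2a}\rceil$, and a remainder. Let $\mathbb S'$ be the sum over the blocks. At most $csn^{-a}$ indices are omitted. By Lemma 5(i), $E\|\mathbb S-\mathbb S'\|^2\le csn^{-a}$, and hence $E|\|\mathbb S\|^2-\|\mathbb S'\|^2|\le csn^{-a/2}$.

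For the independent version, (A2) gives $|E\|\mathbb S^*\|^2-sv|\le csn^{-\epsilon}$ and
$$\operatorname{Var}\|\mathbb S^*\|^2\le qt^2\operatorname{tr}\Sigma_t+2q^2\operatorname{tr}\Sigma_t^2\le cs^2n^{-\epsilon}.$$
By the choice of $a$, the error in (A1) is at most $cn^{-\epsilon}$. So $Z=\|\mathbb S\|^2/s$ satisfies $|Ee^{-yZ}-e^{-yv}|\le cn^{-\epsilon}$ for $y=1,2$. It follows that $E(e^{-Z}-e^{-v})^2\le cn^{-\epsilon}$. Now
$$(v-Z)_+\le e\,|e^{-Z}-e^{-v}|,\qquad E|Z-v|=2E(v-Z)_++EZ-v.$$
Together with (A2), this bounds the first expectation by $csn^{-\epsilon_1}$ for some $\epsilon_1\in(0,\epsilon_0)$.

Each coordinate has variance at most $n^{-\epsilon_0}$. The coordinates can therefore be divided into at most $cn^{\epsilon_1/2}$ groups, each with total variance at most $2n^{-\epsilon_1/2}$. The bound just proved applies to every group. Consequently
$$E\|\mathbb S\|_\infty^2\le2sn^{-\epsilon_1/2}+cn^{\epsilon_1/2}\,sn^{-\epsilon_1},$$
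which bounds the third expectation. □
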